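# The Query Cost of Unbiased and Private Zeroth-Order ADMM Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analysis of the distributed zeroth-order ADMM algorithm (D-ZOA) of Gratton et al. treats each local primal update as an unbiased and differentially private estimate of the exact update. We determine, up to logarithmic factors, how many function values such an estimate requires in the worst case. We consider $N\ge\sqrt P$ convex Lipschitz losses in a sufficiently large dimension $P$, accessed through exact values of their average, and $(\epsilon,\delta)$-privacy with $1/N\le\epsilon\le1$ and $0<\delta\le\epsilon P^{-3}$. To match the variance of the Gaussian mechanism up to logarithmic factors, an unbiased private update needs $\tilde\Theta(P^{3/2}\min\{N\epsilon,\sqrt P\})$ values in expectation. For $\sqrt P\le N\epsilon\le P$, this is $\tilde\Theta(P^2)$, the cost of solving the subproblem to high precision. In contrast, $O((N\epsilon)^2)$ values give the same mean-square error if either requirement is dropped. We also determine the least variance at every budget up to order $P^2/\log P$, and extend the lower bound to updates with small bias.

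**Index Terms.** Alternating direction method of multipliers, differential privacy, oracle complexity, unbiased estimation, zeroth-order optimization.

## I. Introduction

Agents that learn a common model over a network often keep their data local and exchange only estimates. In the alternating direction method of multipliers (ADMM), each estimate is the minimizer of a local loss plus a quadratic penalty. When gradients are unavailable, an inner loop must approximate this minimizer from function values. The result is then sent to other agents, so it should reveal little about any one data sample.

Gratton, Venkategowda, Arablouei, and Werner [1] proposed D-ZOA for this setting. They model the output of its inner loop as the exact update plus a random perturbation with three properties. It has zero mean [1, Lemma 1], it has bounded variance [1, Lemma 2], and it makes the update differentially private [1, Theorem 1]. The first two properties enter their convergence bound.

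This model raises a question about every possible inner loop: how many function values are needed to deliver the three properties together? Bias alone is cheap to remove, by running an accurate solver with small probability and scaling up its correction. We show that privacy can eliminate this saving.

### A. Related Work

The work in [2] shows that the randomness of common zeroth-order estimators does not guarantee privacy on worst-case losses. The authors of [3] note that [1] does not account for the error of its Gaussian approximation. They also prove privacy for a directional-derivative estimator under a condition on adjacent gradients. These results concern particular estimators or families of estimators.

For non-private convex Lipschitz minimization on the unit ball, $\tilde O(P\min\{r^{-2},P\})$ exact values suffice for objective error $r$ [4], [5]. A nearly matching lower bound for randomized algorithms is proved in [6]. Building on [7], the work in [8] uses multilevel Monte Carlo to debias the minimizer of a strongly convex function with logarithmic overhead. Its authors point out that the heavy tails of their estimator obstruct an application to privacy.

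The statistical cost of unbiased private mean estimation is studied in [9], [10], with unrestricted access to the data. The gradient complexity of private optimization is studied in [11], where the bound for non-smooth losses assumes that the oracle itself is private. We require privacy only of the released vector. To our knowledge, no earlier work determines the joint query cost of unbiasedness and privacy.

### B. Contributions

Let $n=N\epsilon$ and
$$C_*=P^{3/2}\min\{n,\sqrt P\}.$$
Assume convex 1-Lipschitz losses, large $P$, $N\ge\sqrt P$, $1/N\le\epsilon\le1$, and $0<\delta\le\epsilon P^{-3}$. We prove that the least worst-case variance of an unbiased private update using $C$ objective values in expectation is
$$\tilde\Theta\left(\frac PC+\frac P{n^2}+\frac P{n^2}\cdot\frac{C_*}{C}\right),\qquad 1\le C\le \frac{cP^2}{\log P},\tag{1}$$
where $c>0$ is an absolute constant. The first term is the usual cost of limited queries, and the second is the usual cost of privacy. The third term is new. It exceeds both others when $n<P$ and $C<C_*$.

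We prove a version of the lower bound for every bias up to a small constant. We also show that, for $n$ between a large constant and $P$, near-optimal variance needs $\tilde\Omega(Pn)$ queries even if each query reveals all $N$ individual losses.

The matching upper bound rests on a sampler that draws, up to a small total variation error, from a Gaussian centered at the exact update. It needs an accurate solution only rarely. It generates its own Gaussian vectors, so its privacy is not intrinsic in the sense of [1].

All results concern one primal update and count function values rather than arithmetic operations. They do not bound the cost of private learning methods that tolerate large bias or avoid this subproblem.

### C. Paper Organization

Section II defines the model. Section III gives the lower bounds, and Section IV constructs the matching update. Section V derives the trade-off and its consequence for D-ZOA. Section VI concludes. The longer proofs are in the appendices.

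### D. Mathematical Notations

The norm $\|\cdot\|$ is Euclidean, $\log$ is the natural logarithm, and $\mathrm{TV}$ is total variation distance. The variance of a random vector is the trace of its covariance. The letters $c,c'$ denote positive absolute constants that may change between statements. Unless stated otherwise, a tilde hides fixed powers of $\Lambda=\log(PN/\delta)$.

## II. System Model

In [1], the primal update of agent $k$ minimizes $f_k(\beta)+\rho|\mathcal N_k|\,\|\beta-v\|^2$. Here $f_k$ is the local empirical risk, $\rho$ is the penalty parameter, $\mathcal N_k$ is the neighborhood, and $v$ is determined by earlier messages. We absorb the regularizer into the losses and identify each sample with its loss. After translation and scaling, a dataset $\mathcal D=(\ell_1,\dots,\ell_N)$ defines
$$f_{\mathcal D}=\frac1N\sum_{i=1}^N\ell_i,\qquad F_{\mathcal D}(x)=f_{\mathcal D}(x)+\tfrac12\|x\|^2,\qquad x_{\mathcal D}=\arg\min_{x\in\mathbb R^P}F_{\mathcal D}(x).$$
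The following assumptions hold throughout.

*Assumption 1:* Each $\ell_i$ is convex and 1-Lipschitz on $\mathbb R^P$.

*Assumption 2:* $P$ exceeds a sufficiently large absolute constant, $N\ge\sqrt P$, $1/N\le\epsilon\le1$, and $0<\delta\le\epsilon P^{-3}$.

Strong convexity gives $\|x_{\mathcal D}\|\le1$. It also gives $\|x_{\mathcal D}-x_{\mathcal D'}\|\le2/N$ when the datasets are neighbors, that is, differ in one sample.

**Definition 1.** A *solver* makes adaptive queries $x\in\mathbb R^P$, receives the exact values $F_{\mathcal D}(x)$, and almost surely stops and releases a vector $Y$. Each action is a measurable function of a random seed and the earlier answers. Its *cost*, *bias*, *variance*, and *mean-square error* (MSE) are the respective suprema over $\mathcal D$ of
$$\mathbb E[\text{number of queries}],\qquad\|\mathbb EY-x_{\mathcal D}\|,\qquad\mathbb E\|Y-\mathbb EY\|^2,\qquad\mathbb E\|Y-x_{\mathcal D}\|^2.$$
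A *per-sample solver* receives $(\ell_1(x),\dots,\ell_N(x))$ at each query instead.

**Definition 2.** A solver is $(\epsilon,\delta)$-*private* if $\Pr_{\mathcal D}[Y\in\mathcal O]\le e^\epsilon\Pr_{\mathcal D'}[Y\in\mathcal O]+\delta$ for all neighbors $\mathcal D,\mathcal D'$ and measurable sets $\mathcal O$.

With data-independent parameters, the inner loop of D-ZOA is a solver making $2JT$ queries, for $T$ iterations with $J$ directions each. In our units, the variance prescribed by [1, Theorem 1] has order $P\log(1/\delta)/n^2$.

## III. Lower Bounds for the Primal Update

We construct datasets that have different minimizers but give identical answers outside a small ball. A cheap solver rarely queries this ball, so its rare visits must account for the whole change in its mean. Privacy limits how much those visits can change the output law, which forces a large variance.

### A. Locating the Minimizer

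Write $x=(u,w)\in\mathbb R^d\times\mathbb R^{d'}$, where $d=\lfloor P/2\rfloor$ and $d'=P-d$. Let $m$ be an integer with $2\le m\le10^{-7}d$. For $A\in\mathbb R^{m\times d}$ with rows $a_i$, define
$$h_A(u)=\max_i\frac{a_i^{\mathsf T}u}{\sqrt d},\qquad\psi(x)=\sqrt{1+\|x\|^2},\qquad f_A(x)=\frac{h_A(u)}2+\frac{\psi(x)}{100}.$$
Let $z_A=(u_A,0)$ minimize $F_A=f_A+\frac12\|\cdot\|^2$, and set
$$R=\frac1{20\sqrt m},\qquad\mathcal B_A=\{x:\|x-z_A\|\le R\},\qquad Q=\left\lfloor\frac{md}{200\log m}\right\rfloor.$$
Call $A$ *regular* if the singular values of $A/\sqrt d$ lie in $[0.999,1.001]$. In that case, $f_A$ is $0.52$-Lipschitz and $\|z_A\|\le0.52$.

**Lemma 1.** *Consider a randomized procedure that receives $h_A(u)$ when it queries $(u,w)$. Let $p(A)$ be the probability that it queries a point of $\mathcal B_A$.*

1. *If it makes at most $Q$ queries for every regular $A$, then $p(A)\le e^{-P/300}$ for some regular $A$.*
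2. *If it makes at most $C$ queries in expectation for every regular $A$, where $C>0$, then $p(A)\le10C/Q$ for some regular $A$.*

*Proof:* See Appendix A.

The use of random maxima of linear functions, and the product structure of their posterior, come from [6]. That work bounds objective error. We give a separate proof because we need to bound the probability of visiting a ball.

### B. Hidden Samples

**Lemma 2.** *There is an absolute constant $c_1\in(0,1)$ with the following property. Let $A$ be regular, let $k\ge1$ be an integer, and put $\tau=k/N$. Assume $\tau\le R/1700$ for solvers, or $\tau\le R^2/4$ for per-sample solvers. There are losses $\ell_\circ$, $\ell_\bullet$, and $\ell_\omega$, for $\omega$ in the unit ball of $\mathbb R^{d'}$, that satisfy Assumption 1 and the following.*

1. *Outside $\mathcal B_A$, every $\ell_\omega$ equals $\ell_\bullet$.*
2. *Let $\mathcal D_\bullet$ consist of $N-k$ copies of $\ell_\circ$ and $k$ copies of $\ell_\bullet$. The answer to a query $x$ on $\mathcal D_\bullet$ can be computed from $x$ and $h_A(u)$ without knowing $A$.*
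3. *Let $\mathcal D$ consist of $N-k$ copies of $\ell_\circ$ and $\ell_{\omega_1},\dots,\ell_{\omega_k}$. The $w$-block of $x_{\mathcal D}$ is $s_{\mathcal D}\bar\omega$, where $\bar\omega$ is the average of the $\omega_i$ and $s_{\mathcal D}\ge c_1\tau$.*

*Proof:* See Appendix B.

We call the datasets in item 3 the *hidden family*. If a run on $\mathcal D_\bullet$ avoids $\mathcal B_A$, the same seed gives the same output on the whole family. Hence any two of its output laws are within total variation $p(A)$, where $p(A)$ refers to the run on $\mathcal D_\bullet$.

### C. Variance Under Privacy

**Lemma 3.** *In Lemma 2, let $k=gq$ for positive integers $g,q$ with $g\epsilon\le1$. Suppose an $(\epsilon,\delta)$-private solver of either type has bias at most $c_1\tau/6$, and its output laws on the hidden family are pairwise within total variation $p$. Then its variance satisfies*
$$V\ge c\,\frac P{n^2}\cdot\frac{g\epsilon}{\min\{p,g\epsilon\}+P^{-2}}.$$

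*Proof:* See Appendix C.

The proof refines the correlation, or fingerprinting, argument of [12]. It bounds each correlation using privacy and total variation simultaneously, which makes the two costs multiply.

### D. Query Lower Bounds

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds under Assumptions 1 and 2. Let $P^{-1/2}\le r\le c$ and $C\ge1$. Consider a solver with bias at most $r$, cost at most $C$, and variance $V$.*

*(a) If it is $(\epsilon,\delta)$-private, then*
$$V\ge c\,\frac P{n^2}\left(1+\frac{P\min\{1,nr\}}{r^2\,C\log P}\right).$$

*(b) If $C\le cP/(r^2\log P)$, then $V\ge cP/(C\log P)$.*

*(c) If it never makes more than $cP/(r^2\log P)$ queries, then $V\ge e^{cP}$.*

*Proof:* See Appendix D.

Parts (b) and (c) do not require privacy. When $nr\ge1$, part (a) shows that a private solver with variance $\tilde O(P/n^2)$ and bias $r$ costs $\tilde\Omega(P/r^2)$. By Lemma 4 below, this is as much as computing the update itself to accuracy $r$, up to logarithmic factors.

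**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds under Assumptions 1 and 2. Let $1/c\le n\le P$ and $C\ge1$. Every $(\epsilon,\delta)$-private per-sample solver with bias at most $1/n$ and cost at most $C$ has variance*
$$V\ge c\,\frac P{n^2}\left(1+\frac{Pn}{C\log P}\right).$$

*Proof:* See Appendix D.

## IV. Unbiased Private Primal Update

### A. Basic Solvers

The next lemma collects consequences of known methods: Protasov's algorithm [4], the symmetric two-point estimator [5], and its privatization with scalar noise [13].

**Lemma 4.** *The following solvers exist, each with output in the unit ball.*

1. *For every integer $T\ge1$, a solver with $2T$ queries and MSE $O(P/T)$. For $\epsilon_0\in(0,1]$ and $\delta_0\in(0,1/2)$, it can be made $(\epsilon_0,\delta_0)$-private with MSE*
$$O\left(\frac PT+\frac{P\log^2(T/\delta_0)}{N^2\epsilon_0^2}\right).$$
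2. *For $0<r\le1$, a deterministic solver with $O(P^2\log P\log(2/r))$ queries and output within $r$ of $x_{\mathcal D}$.*
3. *For $r>0$ and $\eta\in(0,1/2)$, a solver with $O\big(P\min\{r^{-2},P\}\log^2(P(1+1/r)/\eta)\big)$ queries and output within $r$ of $x_{\mathcal D}$ with probability at least $1-\eta$.*

*Proof:* See Appendix E.

### B. Primal Variable Distribution

We now sample from a Gaussian centered at the unknown point $x_{\mathcal D}$. We propose from a Gaussian centered at a rough solution and accept using a multilevel estimate of the likelihood ratio. Rejection sampling with estimated ratios is an established technique; see, e.g., [14]. In our setting, a solution of accuracy $r$ is needed only with probability about $r/\sigma$, where $\sigma^2$ is the variance per coordinate.

Fix $\sigma>0$ and $0<\eta\le P^{-2}$, and put
$$L=\lceil\log_2(1/\eta)\rceil,\qquad\lambda=\sqrt{288\log(2L/\eta^2)},\qquad r_j=2^{-j}\sigma/\lambda.$$
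For $0\le j\le L$, let $z_j$ be the output of Lemma 4(3) with accuracy $r_j$ and failure probability $\eta\min\{1,\sigma^2\}/(L+1)$. Set $x_0=z_0$, and let $x_j$ be the projection of $z_j$ onto the ball of radius $3r_j$ around $x_{j-1}$. Define
$$v_j=(x_j-x_0)/\sigma,\qquad\Phi_j(\xi)=\exp\left(v_j^{\mathsf T}\xi-\tfrac12\|v_j\|^2\right).$$
The seeds of these solvers are drawn in advance, but each solver runs only when its output is first needed.

We also need a non-private unbiased estimate. For $0<a\le1$, let $y_j$ be the output of Lemma 4(2) with accuracy $2^{-j}a$. Call $I$ *geometric* if $\Pr[I=j]=2^{-j}$ for $j\ge1$. As in [7], [8], take a fresh geometric $I$ and set
$$U_a=y_0+2^I(y_I-y_{I-1}).\tag{2}$$
Telescoping gives $\mathbb EU_a=x_{\mathcal D}$. Since $\|y_j-y_{j-1}\|\le3\cdot2^{-j}a$, its variance is at most $9a^2$. Its cost is $O(P^2\log P\log(2/a))$.

**Algorithm 1: Gaussian primal update**

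1. Draw $\xi\sim\mathcal N(0,I_P)$ and an independent geometric $I$.
2. Set $W=1+2^I(\Phi_I(\xi)-\Phi_{I-1}(\xi))$ if $I\le L$, and $W=1$ otherwise.
3. Accept with probability $\min\{1,\max\{0,W/2\}\}$. On rejection, return to step 1. On acceptance, set $Y'=x_0+\sigma\xi$.
4. With probability $1-\eta$, release $Y'$. Otherwise, compute $x_0,\dots,x_L$ and $\bar y=\mathbb E[Y'\mid x_0,\dots,x_L]$, and release $Y'+(U_a-\bar y)/\eta$ with $a=\min\{1,\sigma\sqrt\eta\}$.

Once $x_0,\dots,x_L$ are known, $\bar y$ is given by explicit Gaussian integrals and needs no queries.

**Lemma 5.** *Algorithm 1 is unbiased and has variance $O(P\sigma^2)$. Its output law is within total variation $5\eta$ of $\mathcal N(x_{\mathcal D},\sigma^2I_P)$. Up to fixed powers of $\log(P(1+1/\sigma)/\eta)$, its cost is*
$$O\left(1+P^{3/2}\min\{1/\sigma,\sqrt P\}\right).$$

*Proof:* See Appendix F.

### C. Privacy Guarantee at Every Budget

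**Theorem 3.** *Under Assumptions 1 and 2, for every $C\ge1$ there is an unbiased $(\epsilon,\delta)$-private solver with cost at most $C$ and variance*
$$\tilde O\left(\frac PC+\frac P{n^2}\Big(1+\frac{C_*}C\Big)\right).$$
*For $1\le C\le P^2$, there is also an unbiased non-private solver with cost at most $C$ and variance $\tilde O(P/C)$.*

*Proof:* See Appendix G.

The non-private statement is the construction of [8] applied to function values. We include it for comparison.

## V. Privacy, Bias, and Query Trade-Off

Call an MSE *near-optimal* if it is at most $\Lambda^bP/n^2$, where $b$ is any fixed, sufficiently large constant.

**Corollary 1.** *Under Assumptions 1 and 2, the least variance of an unbiased $(\epsilon,\delta)$-private solver with cost at most $C$ is given by (1). The least budget $C\ge1$ at which such a solver has near-optimal MSE is $\tilde\Theta(C_*)$. If $n\le P$ and either unbiasedness or privacy is dropped, cost $O(n^2)$ suffices.*

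*Proof:* For the first two statements, combine Theorem 1(a) and (b) at $r=P^{-1/2}$ with Theorem 3. For the last, take $T=\lceil n^2\rceil$ in Lemma 4(1), or $C=n^2$ in the non-private part of Theorem 3. ∎

For $\sqrt P\le n\le P$, the costs of near-optimal MSE are as follows.

| Requirement | Cost |
|---|---|
| Unbiased only | $O(n^2)$ |
| Private only | $O(n^2)$ |
| Unbiased and private | $\tilde\Theta(P^2)$ |
| Unbiased and private, with per-sample answers | $\tilde\Omega(Pn)$ |

**Corollary 2.** *Under Assumptions 1 and 2, let $2JT\le cP^2/\log P$. For any data-independent step sizes and smoothing constants, the inner loop of D-ZOA has either variance at least $e^{cP}$ or bias*
$$\Omega\left(\min\left\{1,\sqrt{\frac P{JT\log P}}\right\}\right).$$

*Proof:* Apply Theorem 1(c) with $r=\min\{c,\sqrt{cP/(2JT\log P)}\}$. ∎

In this range, the zero-mean model of [1, Lemma 1] therefore cannot hold for all convex Lipschitz losses with variance subexponential in $P$. The same is true of any other inner loop with that fixed number of queries.

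## VI. Conclusion

We determined, up to logarithmic factors and under Assumptions 1 and 2, the trade-off between variance and expected queries for unbiased private primal updates. The perturbation model of [1] can be realized up to a small total variation error. For $N\epsilon\ge\sqrt P$, however, doing so at near-optimal variance costs as much as solving the subproblem to high precision. We have not shown that Theorem 1(a) is tight for every bias above $P^{-1/2}$, or that Theorem 2 is tight.

## Appendix A: Proof of Lemma 1

We use three standard facts.

- **(G1)** A $K$-Lipschitz function of a standard Gaussian vector has variance at most $K^2$. Each of its tails at distance $t$ from the mean is at most $e^{-t^2/(2K^2)}$. The same holds after conditioning on a convex set of positive measure, since the conditional law is a 1-Lipschitz image of the Gaussian [15].
- **(G2)** For a standard Gaussian law $\mathcal G$ and any law $\mathcal L$, the quadratic Wasserstein distance satisfies $W_2^2(\mathcal L,\mathcal G)\le2\,\mathrm{KL}(\mathcal L\|\mathcal G)$ [16].
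- **(G3)** For $m\le d$, all singular values of an $m\times d$ standard Gaussian matrix are within $\sqrt m+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ [17].

Draw $A$ with independent standard Gaussian entries. By (G3), it is regular with probability at least $0.9$. Put $S=\sum_ia_i$ and $\bar a=S/(m\sqrt d)$.

*Step 1: A query in $\mathcal B_A$ approximates $S$.* Let $A$ be regular. Optimality of $z_A$ gives $2u_A=-ta_*$, where $a_*\in\partial h_A(u_A)$ and
$$t=\left(1+\frac1{100\psi(z_A)}\right)^{-1}\in[0.99,1].$$
The point $a_*$ maximizes the inner product with $u_A$ over the convex hull of the $a_i/\sqrt d$. Hence $(\bar a-a_*)^{\mathsf T}a_*\ge0$. Every probability vector in $\mathbb R^m$ has norm at least $m^{-1/2}$, so regularity gives
$$\|\bar a-a_*\|^2\le\|\bar a\|^2-\|a_*\|^2\le\frac{1.001^2-0.999^2}m=\frac{0.004}m.$$
Thus $\|2u_A+\bar a\|\le\|\bar a-a_*\|+0.01\|a_*\|\le0.08/\sqrt m$. Every $(u,w)\in\mathcal B_A$ therefore satisfies
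$$\|S+2m\sqrt d\,u\|\le0.18\sqrt{md}\le\tfrac14\sqrt{md}.\tag{3}$$

*Step 2: A fixed budget.* Fix the seed, and truncate or pad the procedure to make exactly $Q$ queries. For $\pi\in\{1,\dots,m\}^Q$, define the $\pi$-run by answering query $t$ with $a_{\pi_t}^{\mathsf T}u_t/\sqrt d$. Let $\mathcal T_\pi$ be its transcript. Let $E_\pi$ be the event that, at every step of this run, $\pi_t$ is the least index maximizing $a_i^{\mathsf T}u_t$. These events partition the probability space, and on $E_\pi$ the $\pi$-run is the true run.

Each step of the $\pi$-run measures one linear functional of one row. By induction, given $\mathcal T_\pi$, the rows are independent standard Gaussians on affine subspaces of total dimension at least $md-Q\ge md/2$. Given $\mathcal T_\pi$, the event $E_\pi$ restricts each row separately to an intersection of half-spaces.

Put $\gamma=\Pr[E_\pi\mid\mathcal T_\pi]$, and suppose $\gamma\ge e^{-md/100}$. Let $\mathcal L$ be the law of the rows given $\mathcal T_\pi$ and $E_\pi$. It is a product law whose relative entropy from the preceding Gaussian is $\log(1/\gamma)\le md/100$. The square root of the variance is 1-Lipschitz with respect to $W_2$. By (G2), the total variance of $\mathcal L$ is thus at least
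$$\left(\sqrt{md/2}-\sqrt{md/50}\right)^2\ge md/4.$$
By independence of the rows, this total is also the variance of $S$.

For a fixed $y$, the function $\|S-y\|$ is $\sqrt m$-Lipschitz in $A$ and has second moment at least $md/4$ under $\mathcal L$. By (G1), its mean is at least $\sqrt{md/4-m}\ge0.45\sqrt{md}$, and
$$\Pr\nolimits_{\mathcal L}\left[\|S-y\|\le\tfrac14\sqrt{md}\right]\le e^{-d/50}.$$
The queries are determined by $\mathcal T_\pi$. We take a union bound over them, add the contribution of transcripts with $\gamma<e^{-md/100}$, and sum over $\pi$. The probability that some query satisfies (3) is at most
$$m^Qe^{-md/100}+Qe^{-d/50}\le e^{-d/100}+P^2e^{-d/50}\le0.9\,e^{-P/300}.$$
Averaging over the seed and conditioning on regularity proves item 1.

*Step 3: An expected budget.* Put $p_0=10C/Q$. We may assume $p_0<1$. Suppose $p(A)>p_0$ for every regular $A$. Run $\lceil2/p_0\rceil\le3/p_0$ independent copies in sequence. The probability that none visits $\mathcal B_A$ is at most $e^{-2}$. By Markov's inequality, they make more than $Q$ queries in total with probability at most $0.3$. Stopping after $Q$ queries gives a procedure that visits $\mathcal B_A$ with probability above $1/2$ for every regular $A$. This contradicts item 1. ∎

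## Appendix B: Proof of Lemma 2

We first give a sufficient condition for item 3. Suppose that
$$F_{\mathcal D}(x)=F_A(x)-\theta\,\bar\omega^{\mathsf T}w+\text{constant}\tag{4}$$
on a ball around $z_A$ of radius greater than $\theta>0$. By strong convexity, the global minimizer $x'=(u',w')$ of the right side is within $\theta$ of $z_A$. It is a local minimizer of the convex function $F_{\mathcal D}$, so $x'=x_{\mathcal D}$. Stationarity in $w$ gives
$$\left(1+\frac1{100\psi(x')}\right)w'=\theta\bar\omega.$$
Hence $w'=s_{\mathcal D}\bar\omega$ with $s_{\mathcal D}\ge\theta/2$.

*Construction for solvers.* Define
$$\psi_A(x)=\sqrt{R^2+\|x-z_A\|^2},\qquad\ell_\bullet=\frac{\psi_A}2,\qquad\ell_\circ=\frac{f_A-\tau\ell_\bullet}{1-\tau}.$$
Both losses are 1-Lipschitz. We have $f_{\mathcal D_\bullet}=f_A$, which gives item 2. To prove that $\ell_\circ$ is convex, we show
$$R\,\nabla^2\psi_A\preceq34\,\nabla^2\psi.\tag{5}$$
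Fix a unit direction, and let $\perp$ denote projection orthogonal to it. The second derivatives of $\psi_A$ and $\psi$ in this direction are, respectively,
$$\frac{R^2+\|(x-z_A)_\perp\|^2}{(R^2+\|x-z_A\|^2)^{3/2}}\qquad\text{and}\qquad\frac{1+\|x_\perp\|^2}{(1+\|x\|^2)^{3/2}}.\tag{6}$$
If $\|x\|\le2$, the first is at most $1/R$ and the second is at least $5^{-3/2}$. If $\|x\|>2$, then $R\le1$ and $\|z_A\|\le1$ give
$$R^2+\|(x-z_A)_\perp\|^2\le3(1+\|x_\perp\|^2),\qquad R^2+\|x-z_A\|^2\ge\tfrac15(1+\|x\|^2).$$
Since $3\cdot5^{3/2}<34$, (5) follows in both cases. As $\tau\le R/1700$, the function $\psi/100-\tau\psi_A/2$ is convex, and so is $\ell_\circ$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$. Put $\kappa=1+6\|\chi'\|_\infty+4\|\chi''\|_\infty$, and define
$$\phi_\omega(x)=\omega^{\mathsf T}w\;\chi\big(\|x-z_A\|^2/R^2\big),\qquad\ell_\omega=\ell_\bullet-\frac{\phi_\omega}{6\kappa}.$$
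Item 1 is immediate. Because the $w$-block of $z_A$ is zero, differentiation gives $\|\nabla\phi_\omega\|\le\kappa$ and $\|\nabla^2\phi_\omega\|_{\rm op}\le\kappa/R$. On $\mathcal B_A$, (6) gives $\nabla^2\ell_\bullet\succeq I_P/(6R)$. Thus $\ell_\omega$ is convex and 1-Lipschitz. Finally, (4) holds within distance $R/2$ of $z_A$ with $\theta=\tau/(6\kappa)<R/2$.

*Construction for per-sample solvers.* Let $\mathrm{hub}(x)$ equal $\|x\|^2/2$ on the unit ball and $\|x\|-1/2$ elsewhere. Define
$$\ell_\circ=\frac{f_A}{1-\tau},\qquad\ell_\bullet=\frac{f_A+\mathrm{hub}+\|w\|}3,\qquad\ell_\omega=\max\left\{\ell_\bullet,\frac{F_A(z_A)+R^2/2-\omega^{\mathsf T}w}3\right\}.$$
These losses are convex and 1-Lipschitz, and item 2 holds.

On $\mathcal B_A$, we have $f_A+\mathrm{hub}=F_A$. By strong convexity, this function is at least $F_A(z_A)+R^2/2$ on the boundary of $\mathcal B_A$. Convexity extends this bound on $f_A+\mathrm{hub}$ to the exterior. Together with $\|w\|\ge-\omega^{\mathsf T}w$, it proves item 1.

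The function $f_A+\mathrm{hub}+\|w\|+\omega^{\mathsf T}w$ is 4-Lipschitz and equals $F_A(z_A)$ at $z_A$. Hence the affine term attains the maximum in $\ell_\omega$ within distance $R^2/8$ of $z_A$. There, (4) holds with $\theta=\tau/3<R^2/8$.

Both constructions satisfy item 3 with $c_1=1/(12\kappa)$. ∎

## Appendix C: Proof of Lemma 3

Assume $V<\infty$, and put $s=c_1\tau$. Divide the $k$ hidden samples into $q$ blocks of size $g$, using one vector $\omega_i$ throughout block $i$. By group privacy, the solver is $(\epsilon',\delta')$-private with respect to changing one block, where
$$\epsilon'=g\epsilon\le1,\qquad\delta'=3g\delta\le3\epsilon'P^{-3}.$$

Draw $\mu$ uniformly from $[-1/\sqrt{d'},1/\sqrt{d'}]^{d'}$. Given $\mu$, draw independent vectors $\omega_1,\dots,\omega_q$ with mean $\mu$ and independent coordinates in $\{\pm1/\sqrt{d'}\}$. Let $\nu$ be the law of the $w$-block of the output on this dataset, and let $M$ be its mean.

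*Step 1: Small bias forces correlation.* The uniform prior gives $\mathbb E[\mu\mid\omega_1,\dots,\omega_q]=q\bar\omega/(q+2)$. Also, $\|\bar\omega\|\le1$ and $\mathbb E\|\bar\omega\|^2\ge\mathbb E\|\mu\|^2=1/3$. By Lemma 2(3) and the bias assumption,
$$\sum_{i=1}^q\mathbb E\,M^{\mathsf T}(\omega_i-\mu)=\frac{2q}{q+2}\,\mathbb E\,M^{\mathsf T}\bar\omega\ge\frac23\left(\frac s3-\frac s6\right)=\frac s9.\tag{7}$$

*Step 2: Bounding one correlation.* Fix $i$. Let $\nu'$ and $M'$ be the law and mean obtained by replacing $\omega_i$ with $0$. Define $\varphi(w)=(w-M')^{\mathsf T}(\omega_i-\mu)$. Given $\mu$, the law $\nu'$ is independent of $\omega_i$. Therefore
$$\mathbb E\,M^{\mathsf T}(\omega_i-\mu)=\mathbb E\int\varphi\,d(\nu-\nu'),\qquad\mathbb E\int\varphi^2d\nu'\le\frac V{d'}.\tag{8}$$
The second relation uses $\mathrm{cov}(\omega_i\mid\mu)\preceq I_{d'}/d'$.

By privacy, the common part $\min\{\nu,\nu'\}$ has mass at least $e^{-\epsilon'}(1-\delta')\ge1/3$. In particular, $\mathrm{TV}(\nu,\nu')\le\epsilon'+\delta'$, and so
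$$\mathrm{TV}(\nu,\nu')\le t:=2\min\{p,\epsilon'\}.$$
Integrating $\|M-M'\|^2\le2\|w-M\|^2+2\|w-M'\|^2$ against the common part gives $\|M-M'\|^2\le12V$. Since $\|\omega_i-\mu\|\le2$, it follows that $\int\varphi^2d(\nu+\nu')\le56V$.

Split $|\nu-\nu'|=\lambda_1+\lambda_2$, where $\lambda_1=\min\{|\nu-\nu'|,2\epsilon'\nu'\}$. The mass of $\lambda_1$ is at most $2t$. As $\epsilon'\le1$,
$$|\nu-\nu'|\le2\epsilon'\nu'+(\nu-e^{\epsilon'}\nu')_++(e^{-\epsilon'}\nu'-\nu)_+.$$
By privacy, $\lambda_2$ thus has mass at most $2\delta'$. Also, $\lambda_2\le\nu+\nu'$. Applying the Cauchy–Schwarz inequality to each part yields
$$\left|\int\varphi\,d(\nu-\nu')\right|\le\left(4t\epsilon'\int\varphi^2d\nu'\right)^{1/2}+(112\,\delta'V)^{1/2}.\tag{9}$$

*Step 3: Combining the bounds.* Equations (7)–(9) and Jensen's inequality give
$$\frac s{9q}\le\sqrt{\frac{4t\epsilon'V}{d'}}+\sqrt{112\,\delta'V}\le c'\sqrt{\frac{\epsilon'V(t+P^{-2})}P}.$$
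Since $s/q=c_1g/N=c_1\epsilon'/n$, rearranging proves the lemma. ∎

## Appendix D: Proof of Theorems 1 and 2

Given $\tau_0$ with $1/N\le\tau_0<1$, choose
$$k_0=\lfloor N\tau_0\rfloor,\qquad g=\min\{k_0,\lfloor1/\epsilon\rfloor\},\qquad q=\lfloor k_0/g\rfloor,\qquad k=gq.$$
Since $\lfloor y\rfloor\ge y/2$ for $y\ge1$, these choices satisfy
$$\tau_0/4\le\tau\le\tau_0,\qquad\tfrac12\min\{1,n\tau_0\}\le g\epsilon\le1.\tag{10}$$
Below, $c_2$ is a sufficiently small absolute constant. The constant $c$ in each theorem is chosen after it.

*Theorem 1.* Set $m=\lfloor c_2/r^2\rfloor$ and $\tau_0=R/1700$. The range of $r$ gives $2\le m\le10^{-7}d$. For small $c_2$, we have $\tau_0\ge24r/c_1\ge1/N$. By (10),
$$r\le c_1\tau/6,\qquad g\epsilon\ge\tfrac12\min\{1,nr\}.$$
Also, $Q=\Omega(P/(r^2\log P))$.

By Lemma 2(2), running the solver on $\mathcal D_\bullet$ is a procedure covered by Lemma 1. For some regular $A$, the output laws on the hidden family are therefore within total variation
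$$p=c'Cr^2\log P/P,$$
where we may take $c'\ge1$. Both $p$ and $g\epsilon$ are at least $P^{-2}$. Lemma 3 gives $V=\Omega\big((P/n^2)\max\{1,g\epsilon/p\}\big)$, which proves (a).

For (b) and (c), fix a unit vector $\omega$. Take the two datasets in which all hidden vectors equal $\omega$ or all equal $-\omega$. Their output means are at distance $\Delta\ge2c_1\tau-2r\ge r$. Suppose their output laws $\nu_\pm$ are within total variation $p\le1/2$, and let $o$ be the midpoint of the means. By the Cauchy–Schwarz inequality,
$$\Delta^2=\left\|\int(y-o)\,d(\nu_+-\nu_-)\right\|^2\le2p\left(2V+\frac{\Delta^2}2\right).$$
Hence $V\ge r^2/(8p)$. Under the hypothesis of (b), the value of $p$ above is at most $1/2$, and (b) follows. Under that of (c), Lemma 1(1) permits $p=e^{-P/300}$. Since $r^2\ge1/P$, (c) follows.

*Theorem 2.* Set $m=\lfloor c_2n\rfloor$ and $\tau_0=R^2/4$, and use the per-sample construction. Again $2\le m\le10^{-7}d$, and now $\tau_0\ge24/(c_1n)\ge1/N$. By (10), $1/n\le c_1\tau/6$ and $g\epsilon\ge1/2$. Lemma 1(2) permits $p=c'C\log P/(nP)\ge P^{-2}$. Lemma 3 gives the result. ∎

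## Appendix E: Proof of Lemma 4

*Item 1.* Let $\Pi$ be projection onto the unit ball, and set $x_1=0$. For $t=1,\dots,T$, draw independent $\nu_t\sim\mathcal N(0,I_P)$ and $\zeta_t\sim\mathcal N(0,s^2)$, and compute
$$\Gamma_t=\frac T2\big[f_{\mathcal D}(x_t+\nu_t/T)-f_{\mathcal D}(x_t-\nu_t/T)\big],\qquad x_{t+1}=\Pi\left[x_t-\frac{x_t+(\Gamma_t+\zeta_t)\nu_t}t\right].$$
Release $x_{T+1}$.

Given the past, $\Gamma_t$ is an odd 1-Lipschitz function of $\nu_t$. By (G1), its fourth moment is $O(1)$. The direction $x_t+(\Gamma_t+\zeta_t)\nu_t$ therefore has second moment at most $G^2=O(P(1+s^2))$. By Gaussian integration by parts, its conditional mean is $\nabla\tilde F(x_t)$, where
$$\tilde F(x)=\mathbb Ef_{\mathcal D}(x+\nu_1/T)+\tfrac12\|x\|^2.$$
The minimizer $\tilde x$ of $\tilde F$ lies in the unit ball. Since $0\le\tilde F-F_{\mathcal D}\le\sqrt P/T$, strong convexity gives $\|\tilde x-x_{\mathcal D}\|^2\le\sqrt P/T$. It also gives
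$$\mathbb E\|x_{t+1}-\tilde x\|^2\le(1-2/t)\,\mathbb E\|x_t-\tilde x\|^2+G^2/t^2.$$
By induction, the left side is at most $G^2/t$. The MSE is thus $O(P(1+s^2)/T)$, and $s=0$ gives the non-private claim.

For privacy, fix neighbors $\mathcal D,\mathcal D'$ and consider the transcript $(\nu_t,\Gamma_t+\zeta_t)_{t\le T}$, which determines the output. For a common past, $\Gamma_t^{\mathcal D'}-\Gamma_t^{\mathcal D}$ is an odd $(2/N)$-Lipschitz function of $\nu_t$. Its modulus exceeds
$$\Delta=(2/N)\sqrt{2\log(4T/\delta_0)}$$
with probability at most $\delta_0/(2T)$.

Define an auxiliary process that uses $\Gamma_t^{\mathcal D}$ plus this difference clipped to $[-\Delta,\Delta]$. Its transcript is within total variation $\delta_0/2$ of that for $\mathcal D'$. By adaptive composition, its Rényi divergence of order $\alpha$ from the transcript for $\mathcal D$ is at most $\alpha\varrho$ for all $\alpha>1$, where $\varrho=T\Delta^2/(2s^2)$. Such a bound implies the privacy inequality with parameters $\big(\varrho+2\sqrt{\varrho\log(2/\delta_0)},\,\delta_0/2\big)$ [18]. Taking $s^2=8T\Delta^2\log(2/\delta_0)/\epsilon_0^2$ gives $(\epsilon_0,\delta_0)$-privacy and the stated MSE.

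*Item 2.* For a convex $K$-Lipschitz function on the unit ball, Protasov's deterministic algorithm reaches objective error $\zeta$ with $O(P^2\log P\log(4K/\zeta))$ exact values [4]; see [6, Sec. 2] for this formulation. Apply it to $F_{\mathcal D}$ with $K=2$ and $\zeta=r^2/2$, and use strong convexity.

*Item 3.* For $r\ge1$, release $0$. For $r<P^{-1/2}$, use item 2. Otherwise, run item 1 independently $O(\log(1/\eta))$ times with MSE at most $r^2/36$. Each output is within $r/3$ of $x_{\mathcal D}$ with probability at least $3/4$, so a strict majority are with probability at least $1-\eta$. Release an output within $2r/3$ of a strict majority of the outputs, or $0$ if none exists. On that event such an output exists, and it is within $r$ of $x_{\mathcal D}$ because the two majorities intersect. ∎

## Appendix F: Proof of Lemma 5

*Step 1: The accepted law.* Condition on $x_0,\dots,x_L$. The projections ensure
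$$\|v_j-v_{j-1}\|\le3\cdot2^{-j}/\lambda,\qquad\|v_j\|\le3/\lambda\le1/2.$$
Let $\mathcal E$ be the event that $|(v_j-v_{j-1})^{\mathsf T}\xi|\le2^{-j}/4$ for all $1\le j\le L$. Its complement has probability at most $2Le^{-\lambda^2/288}=\eta^2$. On $\mathcal E$,
$$|\log\Phi_j-\log\Phi_{j-1}|\le2^{-j}\left(\frac14+\frac9{\lambda^2}\right)\le\frac{2^{-j}}2.$$
Since $\Phi_0=1$, this gives $\Phi_j\le e^{1/2}$ and $|\Phi_j-\Phi_{j-1}|\le2^{-j}$. Hence $W\in[0,2]$ on $\mathcal E$ for every $I$.

Let $\alpha(\xi)\in[0,2]$ be twice the acceptance probability given $\xi$, and put $Z=\mathbb E\alpha$. On $\mathcal E$, telescoping gives $\alpha=\Phi_L$. As $\mathbb E\Phi_L=1$ and $\mathbb E\Phi_L^2\le e^{1/4}$,
$$\mathbb E|\alpha-\Phi_L|\le2\eta^2+e^{1/8}\eta\le2\eta.$$
Therefore $|Z-1|\le2\eta\le1/2$ and $\mathbb E|\alpha/Z-\Phi_L|\le4\eta$.

The accepted $\xi$ has density $\alpha/Z\le4$ relative to the standard Gaussian, while $\Phi_L$ is the relative density of $\mathcal N(v_L,I_P)$. Thus $Y'$ is within total variation $2\eta$ of $\mathcal N(x_L,\sigma^2I_P)$, and $\mathbb E\|Y'-x_0\|^2\le4P\sigma^2$. By the Cauchy–Schwarz inequality,
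$$\|\bar y-x_L\|^2\le\sigma^2\,\mathbb E|\alpha/Z-\Phi_L|\cdot\mathbb E\big[\|\xi\|^2(\alpha/Z+\Phi_L)\big]\le24\eta P\sigma^2.\tag{11}$$

*Step 2: The released vector.* Now remove the conditioning. Except with probability $\eta\min\{1,\sigma^2\}$, every $z_j$ is within $r_j$ of $x_{\mathcal D}$. In that case $x_j=z_j$ for all $j$, and $\|x_L-x_{\mathcal D}\|\le\eta\sigma$. In all cases, $\|x_L-x_0\|\le\sigma/2$ and $\|x_L-x_{\mathcal D}\|\le2+\sigma/2$. Hence
$$\mathbb E\|x_L-x_{\mathcal D}\|^2=O(\eta\sigma^2).\tag{12}$$
The total variation error is at most $2\eta$ from Step 1, plus $\eta$ each from solver failure, the shift from $x_L$ to $x_{\mathcal D}$, and the correction in step 4. The sum is $5\eta$.

The released vector has mean $\mathbb EY'+\mathbb EU_a-\mathbb E\bar y=x_{\mathcal D}$. By (2), (11), and (12), the correction has second moment
$$\eta^{-1}\mathbb E\|U_a-\bar y\|^2=O(P\sigma^2).$$
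The bounds above also give $\mathbb E\|Y'-x_{\mathcal D}\|^2=O(P\sigma^2)$, which proves the variance claim.

*Step 3: Cost.* Given $x_0,\dots,x_L$, the expected number of trials is $2/Z\le4$. For $1\le j\le L$, the solver for $z_j$ runs only if some trial has $I\ge j$ or the correction is used. This has probability at most $4\cdot2^{1-j}+\eta\le10\cdot2^{-j}$. Up to logarithmic factors, these solvers and the one for $z_0$ cost
$$\sum_{j=0}^L2^{-j}P\min\{r_j^{-2},P\}\le\min\left\{2P^2,\ \frac{(L+1)\lambda P^{3/2}}\sigma\right\},$$
where we used $\min\{r_j^{-2},P\}\le\sqrt P/r_j$. The estimate $U_a$ is computed with probability $\eta\le P^{-2}$, so it adds $O(\log P\log(2/a))$ queries in expectation. ∎

## Appendix G: Proof of Theorem 3

Set $H=\lceil\log_2P\rceil$ if $n\ge\sqrt P$, and $H=0$ otherwise. Put $\epsilon_0=\epsilon/(H+2)$ and $\delta_0=\delta/(H+2)$. Define the following vectors using independent seeds.

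- $Y_0=0$.
- For $1\le j\le H$, $Y_j$ is the $(\epsilon_0,\delta_0)$-private output of Lemma 4(1) with $T=2^jP$.
- $Y_{H+1}$ is the output of Algorithm 1 with $\sigma=4\sqrt{\log(2.5/\delta_0)}/(N\epsilon_0)$ and $\eta=\delta_0/40$.

For sensitivity $\Delta$ and $\epsilon_0<1$, Gaussian noise with standard deviation above $\Delta\sqrt{2\log(2.5/\delta_0)}/\epsilon_0$ gives $(\epsilon_0,\delta_0/2)$-privacy [19, Theorem A.1]. Here $\Delta=2/N$. By Lemma 5, replacing the Gaussian by $Y_{H+1}$ adds at most $5\eta(1+e^{\epsilon_0})\le\delta_0/2$ to the second parameter. By basic composition, $(Y_1,\dots,Y_{H+1})$ is $(\epsilon,\delta)$-private. Moreover, $Y_{H+1}$ is unbiased, with variance $\tilde O(P/n^2)$ and cost $\tilde O(C_*)$.

For $1\le j\le H+1$, let $C_j$ and $V_j$ be the data-independent bounds that Lemmas 4 and 5 give for the cost of computing $Y_j$ and $Y_{j-1}$ and for $\mathbb E\|Y_j-Y_{j-1}\|^2$. If $n\ge\sqrt P$, then
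$$C_j=\tilde O(2^jP),\qquad V_j=\tilde O(2^{-j}+P/n^2),\qquad C_*=P^2.$$
If $n<\sqrt P$, there is one level, with $C_1=\tilde O(C_*)$ and $V_1=\tilde O(P/n^2)$. In both cases,
$$C_jV_j=\tilde O(P+PC_*/n^2).\tag{13}$$

Draw independent Bernoulli variables $B_j$ with means $p_j=\min\{1,C/((H+1)C_j)\}$, and release
$$Y=\sum_{j=1}^{H+1}\frac{B_j}{p_j}(Y_j-Y_{j-1}),$$
computing only the vectors that are needed. The cost is at most $\sum_jp_jC_j\le C$. Privacy follows by post-processing. Given all the $Y_j$, the mean of $Y$ is $Y_{H+1}$, so $Y$ is unbiased. Its variance is at most
$$\tilde O(P/n^2)+\sum_j(p_j^{-1}-1)V_j\le\tilde O(P/n^2)+\frac{H+1}C\sum_jC_jV_j.$$
Together with (13), this proves the private claim.

For the non-private claim, take $H=\lceil\log_2P\rceil$, use the non-private solvers of Lemma 4(1), and let $Y_{H+1}=U_a$ with $a=P^{-1/2}$. Then $C_jV_j=\tilde O(P)$, and the variance is $\tilde O(1/P+P/C)=\tilde O(P/C)$ for $C\le P^2$. ∎

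## References

[1] C. Gratton, N. K. D. Venkategowda, R. Arablouei, and S. Werner, "Privacy-preserving distributed zeroth-order optimization," arXiv:2008.13468, 2020.

[2] D. Gupta, M. Razaviyayn, and V. Sharan, "On the inherent privacy of zeroth order projected gradient descent," arXiv:2507.05610, 2025.

[3] J. Wang and Y. Tang, "Differentially private distributed optimization via the intrinsic randomness of zeroth-order estimators: Sampling geometry, convergence, and privacy guarantees," arXiv:2611.01373, 2026.

[4] V. Yu. Protasov, "Algorithms for approximate calculation of the minimum of a convex function from its values," *Math. Notes*, vol. 59, 1996.

[5] O. Shamir, "An optimal algorithm for bandit and zero-order convex optimization with two-point feedback," *J. Mach. Learn. Res.*, vol. 18, 2017.

[6] H. Zhang, C. Zhang, Z. Qi, and Z. Lin, "Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization," arXiv:2607.16558, 2026.

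[7] J. H. Blanchet and P. W. Glynn, "Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization," in *Proc. Winter Simulation Conf.*, 2015.

[8] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, "Stochastic bias-reduced gradient methods," arXiv:2106.09481, 2021.

[9] G. Kamath, A. Mouzakis, M. Regehr, V. Singhal, T. Steinke, and J. Ullman, "A bias-accuracy-privacy trilemma for statistical estimation," arXiv:2301.13334, 2023.

[10] A. Nikolov and H. Tang, "General Gaussian noise mechanisms and their optimality for unbiased mean estimation," in *Proc. ITCS*, 2024.

[11] M. Menart and A. Nikolov, "On the gradient complexity of private optimization with private oracles," arXiv:2511.13999, 2025.

[12] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan, "Robust traceability from trace amounts," in *Proc. FOCS*, 2015.

[13] L. Zhang, B. Li, K. K. Thekumparampil, S. Oh, and N. He, "DPZero: Private fine-tuning of language models without backpropagation," in *Proc. ICML*, 2024.

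[14] F. Chen, S. Chewi, C. Daskalakis, and A. Rakhlin, "High-accuracy log-concave sampling with stochastic queries," arXiv:2602.14342, 2026.

[15] L. A. Caffarelli, "Monotonicity properties of optimal transportation and the FKG and related inequalities," *Commun. Math. Phys.*, vol. 214, 2000.

[16] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[17] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[18] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," in *Proc. TCC*, 2016.

[19] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Found. Trends Theor. Comput. Sci.*, vol. 9, 2014.
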